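# An Almost Polynomial Lower Bound for Online Allocation of Small Periodic Virtual Machine Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud provider that sells standing reservations must commit to each one before seeing the next. For small requests, the allocator of Hao, Kodialam, Lakshman and Mukherjee earns a constant fraction of the optimal revenue, with an overload logarithmic in the number of slots per request. We study requests that repeat with period at most $Q$, over a horizon that is a common multiple of the periods. Their overload bound is then $O(Q)$, and we show that no algorithm can make it polylogarithmic in $Q$. Earning a fraction $c_1$ of the optimum with overload $c_2$ requires $c_2/c_1\ge Q^{\Omega(1/(\ln\ln Q)^2)}$. This holds for one data center of any capacity at least $Q$, even for randomized and fractional algorithms with unlimited computation. The proof is built on low-degree tests. For single-VM requests, one resource and capacities at least $Q$, we also give an allocator that earns $2/3$ of the optimum with overload $O(\sqrt Q\log^3Q)$. Its overload is $O(\log^3Q)$ if all periods are prime, whereas periods with two prime factors already force $c_2/c_1\ge\exp(\Omega((\ln Q)^{1/4}))$.**

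## I. Introduction

Many cloud workloads recur. Backups, billing runs and reports need a virtual machine (VM) at fixed intervals for as long as the customer stays. Hao, Kodialam, Lakshman and Mukherjee [1] allow such periodic requests in their model of a distributed cloud. When requests are small relative to the data centers, their online allocator earns a fraction $(e-1)/e$ of the offline revenue. It may exceed capacity by a factor logarithmic in $L$, the largest number of slots in a request.

A standing reservation has a very large $L$, but that need not make it hard. As [1] observes, $L$ drops out when every request occupies every slot. If all requests share one period $Q$, time can be folded onto $Q$ slots and the factor becomes $O(\log Q)$. One might expect a similar bound when the periods differ but are at most $Q$, since there are fewer than $Q^2$ residue classes to reserve. We show that this is false. The main features of our results are the following.

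*An almost polynomial lower bound:* Every algorithm loses a factor $Q^{\Omega(1/(\ln\ln Q)^2)}$ between revenue and overload. One data center and one type of VM are enough.

*Small requests do not help:* The bound holds at every capacity $C\ge Q$, and also when requests can be accepted fractionally. It therefore applies in the regime that the guarantee of [1] assumes. It uses no complexity assumption.

*A better allocator:* For single-VM requests, one resource and capacities at least $Q$, overload $O(\sqrt Q\log^3Q)$ suffices for $2/3$ of the optimum. The allocator of [1] can be driven to overload $\Omega(Q/\log Q)$.

*One prime factor versus two:* In the same setting, prime periods admit overload $O(\log^3Q)$. Products of two primes admit no polylogarithmic guarantee.

Two limitations should be noted. The general upper and lower bounds do not match. The lower bound also needs a very long horizon, as it must, because the $\log L$ guarantee of [1] remains valid on short ones.

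We define the problem in Section II. We then turn a local test for the prefixes of a hidden word into an online adversary (Sections III and IV) and construct such tests (Section V). Section VI gives the allocator, and Section VII discusses earlier work.

## II. Problem Definition

We take the model of [1] with one resource and one VM class. Location $i$ can run $C_i$ VMs in each slot. The slots are $1,\dots,H$, where $H$ is a multiple of $\operatorname{lcm}(1,\dots,Q)$. Request $\ell$ asks for one VM and specifies:

- a set $S(\ell)$ of permitted locations;
- a period $q(\ell)\le Q$;
- a set $T(\ell)$ of slots, which is a nonempty union of residue classes modulo $q(\ell)$.

Requests arrive one at a time before slot 1. Each is immediately rejected or placed at one permitted location for all of $T(\ell)$. Every VM-slot has the same price, scaled so that request $\ell$ earns $r(\ell)=|T(\ell)|/H\in[1/Q,1]$.

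### A. Performance Guarantee

Let $Z^*$ be the largest revenue of an offline allocation that respects all capacities.

*Definition 2.1:* An online algorithm is $[c_1,c_2]$-competitive if, on every request sequence, its expected revenue is at least $c_1Z^*$ and its expected load at every location $i$ in every slot is at most $c_2C_i$.

For deterministic algorithms this is the notion used in [1]. Our lower bounds also let the algorithm accept any fraction of a request, for the same fraction of its load and revenue. Our own allocator is deterministic and integral.

### B. The Existing Allocator

In this setting, Theorem 4.1 of [1] gives $c_1=(e-1)/e$ and $c_2=\ln((e-1)L+1)$ in the limit of small requests. All loads repeat after $\operatorname{lcm}(1,\dots,Q)=e^{O(Q)}$ slots, so folding time gives $c_2=O(Q)$.

This is nearly tight for that allocator. At one location of capacity $C\ge4$, it prices a slot of load $x$ at $((1+1/C)^x-1)/(e-1)$. It accepts a request when the average price over $T(\ell)$ is below 1. In particular, it accepts whenever the average of $e^{x/C}$ over $T(\ell)$ is below $e$.

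Offer $\lfloor C/4\rfloor$ copies of the class $0\bmod p$ for every prime $p\in(Q/2,Q]$. Residues modulo distinct primes are independent, and the reciprocals of these primes sum to at most 1. The average of $e^{x/C}$ over any offered class is therefore always at most
$$e^{1/4}\prod_p\Big(1+\frac{e^{1/4}-1}{p}\Big)\le \exp\big(\tfrac14+e^{1/4}-1\big)<e .$$
Every request is accepted, and every request uses slot $H$.

*Proposition 2.2:* For $C\ge4$, the Online VM Allocator of [1] reaches overload $\Omega(Q/\log Q)$ on an input with only prime periods.

## III. Online Adversary

In Sections III–V there is one location, of capacity $C\ge Q$, and every request is a single residue class.

The adversary hides a word $b$ and reveals it one letter at a time. The word determines a slot $t_b$. Before each letter is revealed, the adversary offers requests for two candidate letters. Those of the correct candidate load $t_b$, and those of the wrong candidates hardly compete with each other. A short period can depend on only a few residues of $t_b$, so we need a way to check a prefix of $b$ with few reads.

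### A. Prefix Testers

*Definition 3.1:* A *prefix tester* of length $N$ over a finite field $\mathbb F$ consists of:

- a finite set of variables, each ranging over a finite vector space over $\mathbb F$;
- a linear map $E$ from $\mathbb F^N$ to assignments of the variables;
- a finite set $\Omega$ of seeds, and a nonempty set $I(j,\omega)$ of variables for each $1\le j\le N$ and $\omega\in\Omega$;
- for each word $w\in\mathbb F^j$, a test that accepts or rejects, given $\omega$ and the values on $I(j,\omega)$.

Let $\operatorname{acc}(w,A)$ be the probability, over a uniform seed, that the test for $w$ accepts assignment $A$. We require two properties.

*Completeness:* If $w$ is a prefix of $b$, then $\operatorname{acc}(w,E(b))=1$.

*Soundness:* If none of the words $w^1,\dots,w^N$ is a prefix of another, then $\sum_j\operatorname{acc}(w^j,A)\le2$ for every assignment $A$.

Suppose there are $W$ variables and variable $v$ has $\sigma_v$ possible values. The *size* of the tester is the larger of $2|\Omega|$ and
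$$\max_{j,\omega}\prod_{v\in I(j,\omega)}(W+\sigma_v)^2 .$$

### B. From Variables to Time Slots

Fix a tester of size at most $Q$, and discard variables that are never read. Give each variable $v$ in turn the smallest unused prime that is at least $\sigma_v$. This is at most the $(W+\sigma_v)$-th prime, and hence at most $(W+\sigma_v)^2$. Code the values of $v$ by distinct residues modulo its prime.

Every slot $t$ now defines an assignment $A_t$. Each variable takes the value coded by its residue of $t$, or zero if that residue codes nothing. By the Chinese remainder theorem, each $b\in\mathbb F^N$ has a slot $t_b$ whose residues code $E(b)$.

Let $q_{j,\omega}\le Q$ be the product of the primes of $I(j,\omega)$. For $w\in\mathbb F^j$, put
$$V(w,\omega)=\{t_b\bmod q_{j,\omega}: b\text{ extends }w\}.$$
We use three facts.

1. The number $\nu_{j,\omega}=|V(w,\omega)|$ does not depend on $w\in\mathbb F^j$.
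2. If $b$ is a uniform extension of $w$, then $t_b\bmod q_{j,\omega}$ is uniform on $V(w,\omega)$.
3. If $t\bmod q_{j,\omega}\in V(w,\omega)$, the test for $w$ accepts $A_t$ on seed $\omega$.

The first two hold because the values of $E(b)$ on $I(j,\omega)$ are linear in $b$, and the extensions of the different words $w$ are cosets of one subspace. The third follows from completeness.

Each ratio $\nu_{j,\omega}/q_{j,\omega}$ lies in $[1/Q,1]$. So there is a $\theta>0$ for which the set $J$ of pairs $(j,\omega)$ with ratio in $[\theta,2\theta)$ satisfies
$$|J|\ge \frac{N|\Omega|}{1+\log_2Q}.$$
Let $K=\lfloor C/(2|\Omega|)\rfloor$. Since $C\ge2|\Omega|$, we have $K\ge C/(4|\Omega|)$. The adversary is shown in Figure 1. It never looks at the algorithm's decisions.

> **Prefix Adversary**
>
> For $j=1,\dots,N$:
>
> 1. Draw a uniform unordered pair of distinct *candidates* from $\mathbb F$.
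> 2. For each candidate $\alpha$, each $\omega$ with $(j,\omega)\in J$, and each class in $V(b_1\cdots b_{j-1}\alpha,\omega)$, issue $K$ requests for that class modulo $q_{j,\omega}$.
> 3. Toss a fair coin to choose one candidate as $b_j$. Call the other $\bar b_j$.

Fig. 1. The Prefix Adversary

## IV. Bound on the Competitive Ratio

### A. Offline Revenue

Accept exactly the requests issued for the words $\bar w^j=b_1\cdots b_{j-1}\bar b_j$. If $i<j$, then $\bar w^i$ and $\bar w^j$ differ in position $i$, so none of these words is a prefix of another.

A slot $t$ lies in at most one class of each set $V(\bar w^j,\omega)$. By Fact 3 and soundness, its load is at most
$$K|\Omega|\sum_j\operatorname{acc}(\bar w^j,A_t)\le2K|\Omega|\le C .$$
The allocation is therefore feasible. On every outcome of the adversary,
$$Z^*\ge K\sum_{(j,\omega)\in J}\frac{\nu_{j,\omega}}{q_{j,\omega}}\ge\frac{\theta CN}{4(1+\log_2Q)}.\tag{1}$$

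### B. Online Revenue

Consider a request $\ell$ issued in round $j$ for candidate $\alpha$ and seed $\omega$. Let $x_\ell$ be the fraction of it that the algorithm accepts.

Condition on the algorithm's coins and on everything up to the end of Step 2 of round $j$. This fixes $x_\ell$. With probability $1/2$ we have $b_j=\alpha$, and the later letters of $b$ are independent and uniform. By Fact 2 and the definition of $J$,
$$\Pr[t_b\in T(\ell)]\ge\frac1{2\nu_{j,\omega}}\ge\frac{1}{4\theta q_{j,\omega}}=\frac{r(\ell)}{4\theta}.$$
Multiply by $x_\ell$, sum over requests and take expectations. The expected load in slot $t_b$ is then at least $\mathbb E[Z_{ON}]/(4\theta)$, where $Z_{ON}$ is the online revenue.

Each outcome of the adversary fixes both the input and $t_b$, so this expected load is at most $c_2C$. Hence $\mathbb E[Z_{ON}]\le4\theta c_2C$. Comparing with (1) proves the following.

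*Lemma 4.1:* Suppose there is a prefix tester of length $N$ and size at most $Q$, and let $C\ge Q$. Then every $[c_1,c_2]$-competitive algorithm satisfies
$$\frac{c_2}{c_1}\ge\frac{N}{16(1+\log_2Q)}.$$
The periods used are products of $|I(j,\omega)|$ distinct primes.

## V. Construction of the Testers

Our testers adapt the low-error PCP constructions of Dinur, Fischer, Kindler, Raz and Safra [10] and of Dinur, Harsha and Kindler [11]. Only linear constraints need checking here, which keeps the proofs short.

Degree means total degree unless a variable is named. We use the Schwartz–Zippel bound freely: distinct polynomials of degree at most $\Delta$ agree on at most a fraction $\Delta/|\mathbb F|$ of the points. Let $\operatorname{agr}_\Delta(f)$ be the largest fraction of points on which a function $f$ agrees with one polynomial of degree at most $\Delta$. We quote one result.

*Theorem 5.1 (Harsha, Kumar, Saptharishi and Sudan [15, Theorem 1.5]):* There is an absolute constant $\tau\in(0,1]$ with the following property. Let $\mathbb F$ be a finite field, $m\ge2$, $\Delta\ge1$ and $(\Delta/|\mathbb F|)^\tau<\varepsilon<1$. For every $f:\mathbb F^m\to\mathbb F$, the average of $\operatorname{agr}_\Delta(f|_\lambda)$ over all lines $\lambda$ is at most $\operatorname{agr}_\Delta(f)+\varepsilon$.

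From now on $N$ is sufficiently large and $\eta=N^{-2}$. Let $c=\lceil8/\tau\rceil$, and let $\mathbb F$ have prime order between $N^c$ and $2N^c$. Then $|\mathbb F|\ge N^8$, and Theorem 5.1 applies with $\varepsilon=\eta$ whenever $\Delta\le N^2$.

### A. Restricting a Table to a Surface

Let $z_1,\dots,z_k\in\mathbb F^m$, where $1\le k\le N$. Let $\gamma$ be the curve of degree less than $k$ with $\gamma(i)=z_i$ for $i=1,\dots,k$. The *random surface through* these points is
$$\Gamma(s,u)=\gamma(s)+a\prod_{i=1}^k(s-i)+ua',$$
where $a,a'\in\mathbb F^m$ are independent and uniform. It has degree at most $k$, it has degree at most 1 in $u$, and $\Gamma(i,0)=z_i$.

For fixed $s\notin\{1,\dots,k\}$, each point $\Gamma(s,u)$ is uniform. If we also condition on $a'\ne0$, then $\Gamma(s,\cdot)$ traces a uniform line.

*Lemma 5.2:* Let $m\ge2$, $1\le\Delta\le N^2$ and $f:\mathbb F^m\to\mathbb F$. There is a distribution $\mu$ on $m$-variate polynomials of degree at most $\Delta$, depending only on $f$ and $\Delta$, with the following property.

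Take any points $z_1,\dots,z_k$ and values $v_1,\dots,v_k$, and let $\Gamma$ be the random surface through the points. Let $G$ be a random bivariate polynomial of degree at most $\Delta$, whose law may depend on $(a,a')$. Let $y\in\mathbb F^2$ be uniform and independent of $(a,a',G)$. Then
$$\Pr\big[G(i,0)=v_i\ \forall i,\ \ G(y)=f(\Gamma(y))\big]\le\Pr_{F\sim\mu}\big[F(z_i)=v_i\ \forall i\big]+3\eta .$$

*Proof:* Let $\mathcal L$ be an ordered list of all polynomials of degree at most $\Delta$ that agree with $f$ on at least a fraction $\eta$ of $\mathbb F^m$. If it had $2N^2$ members, inclusion–exclusion would give $1\ge2-\binom{2N^2}{2}N^{-6}$, which is false. So $|\mathcal L|<2N^2$.

Let $U$ be the set of points at which some member of $\mathcal L$ agrees with $f$. For $x\in U$, let $F_x$ be the first such member, and for $x\notin U$ let $F_x=0$. Let $\mu$ be the law of $F_x$ for uniform $x$.

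Define $\tilde f(x)=x_1^{\Delta+1}$ on $U$, and $\tilde f=f$ elsewhere. A polynomial of degree at most $\Delta$ agrees with $\tilde f$ inside $U$ on at most a fraction $(\Delta+1)/|\mathbb F|$ of all points. Outside $U$ it agrees nowhere if it belongs to $\mathcal L$, and on less than a fraction $\eta$ otherwise. Thus
$$\operatorname{agr}_\Delta(\tilde f)\le\eta+(\Delta+1)/|\mathbb F|.$$

Write $y=(s,u)$ and $x=\Gamma(y)$. We split the event in the lemma into three cases.

- *$x\notin U$.* Then $G(s,u)=\tilde f(\Gamma(s,u))$. Given $a,a',G$ and $s$, this has probability at most $\operatorname{agr}_\Delta(\tilde f\circ\Gamma(s,\cdot))$. By Theorem 5.1, the case has probability at most $\operatorname{agr}_\Delta(\tilde f)+\eta+(k+1)/|\mathbb F|$.
- *$x\in U$ and $G\ne F_x\circ\Gamma$.* Then some $F\in\mathcal L$ has $F\circ\Gamma\ne G$, although the two polynomials agree at $y$. This has probability at most $|\mathcal L|k\Delta/|\mathbb F|\le2N^{-3}$.
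- *$x\in U$ and $G=F_x\circ\Gamma$.* Then $F_x(z_i)=G(i,0)=v_i$ for all $i$. Since $x$ is uniform given $s\notin\{1,\dots,k\}$, this has probability at most $\Pr_{F\sim\mu}[F(z_i)=v_i\ \forall i]+k/|\mathbb F|$.

The error terms total $2\eta+O(N^{-3})\le3\eta$. ∎

### B. A Tester with Two Reads

Let $N=2^m$, and identify the positions of $b$ with the points of $\{0,1\}^m$ in lexicographic order. Let $F_b$ be the multilinear polynomial with values $b$ on this cube. The first $j$ points form a union of $k\le m$ subcubes, each obtained by fixing some leading coordinates.

The test for $w\in\mathbb F^j$ draws a uniform $\xi\in\mathbb F^m$. Let $z_i$ be $\xi$ with its leading coordinates overwritten by those of the $i$-th subcube. Let $v_i$ be the value at $z_i$ of the multilinear extension of $w$ from that subcube. The test then draws a random surface $\Gamma$ through $z_1,\dots,z_k$ and a uniform $y\in\mathbb F^2$. It reads two variables:

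- the entry $f(\Gamma(y))$ of a single table $f:\mathbb F^m\to\mathbb F$;
- a variable named by $(j,\xi,a,a')$, which holds a polynomial $G(s,u)$ of degree at most $m^2$ and of degree at most $m$ in $u$.

It accepts if $G(i,0)=v_i$ for all $i$ and $G(y)=f(\Gamma(y))$. The encoding $E(b)$ sets $f=F_b$ and $G=F_b\circ\Gamma$. This map is linear, and completeness holds.

For soundness, apply Lemma 5.2 with $\Delta=m^2$ for each $\xi$. Suppose a polynomial $F$ of degree at most $m^2$ differs from $w$ at a point of the $i$-th subcube. Then $F(z_i)-v_i$ is a nonzero polynomial in $\xi$, and it vanishes with probability at most $m^2/|\mathbb F|\le\eta$. Therefore
$$\operatorname{acc}(w,A)\le\Pr_{F\sim\mu}[F\text{ equals }w\text{ on the first }j\text{ points}]+4\eta .$$
The distribution $\mu$ is the same for all words. When no word is a prefix of another, these events are disjoint, so $N$ acceptance probabilities sum to at most $1+4N\eta\le2$.

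There are $|\mathbb F|^{O(m)}$ seeds and variables, and $G$ has $O(m^3)$ coefficients. Since $|\mathbb F|=2^{O(m)}$, we obtain the following.

*Lemma 5.3:* For all large $m$, there is a prefix tester of length $2^m$ and size $2^{O(m^4)}$ that always reads two variables.

### C. A Recursive Tester

The size above is dominated by the polynomial $G$. We now replace that polynomial by a table and repeat. Put $h=\lceil\log_3\log_2N\rceil$ and $D_1=N$. For $k=1,\dots,h$, define
$$B_k=\lfloor D_k^{1/3}\rfloor+1,\qquad d_k=6(B_k-1),\qquad D_{k+1}=hd_k,$$
$$\phi_k(s,u)=\big(s,s^{B_k},s^{B_k^2},u,u^{B_k},u^{B_k^2}\big).$$
Let $G$ be bivariate of degree at most $D_k$. Writing its exponents in base $B_k$ gives a six-variate polynomial $\hat G$ of degree at most $d_k$ with $\hat G\circ\phi_k=G$. The map $G\mapsto\hat G$ is linear.

Since $D_{k+1}\le6hD_k^{1/3}$, induction gives
$$D_k\le(6h)^{3/2}N^{3^{1-k}}.\tag{2}$$
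In particular, $D_{h+1}=O(h^{3/2})$ and $d_h=O(\sqrt h)$.

For $w\in\mathbb F^j$, write $w(X)=\sum_{i\le j}w_iX^{i-1}$. The test is shown in Figure 2. Its seed consists of all its draws. Its variables are the entries of one table $f_0:\mathbb F\to\mathbb F$, the entries of every table that can be named in Step 2a, and every polynomial that can be named in Step 3.

> **Recursive Test for $w\in\mathbb F^j$**
>
> 1. Draw a uniform $x\in\mathbb F\setminus\{0\}$. Set $y_0=(x,0)$ and $v_1=(f_0(x)-w(x))/x^j$.
> 2. For $k=1,\dots,h$:
>    - 2a. Let $f_k:\mathbb F^6\to\mathbb F$ be the table named by $k$, $j$ and the draws made *before* $y_{k-1}$. For $k=1$ there are no such draws.
>    - 2b. The points of stage $k$ are $z_i=(i,0)$ for $i<k$, and $z_k=y_{k-1}$. Draw a random surface $\Gamma_k$ through $\phi_k(z_1),\dots,\phi_k(z_k)$.
>    - 2c. Draw a uniform $y_k\in\mathbb F^2$, and set $v_{k+1}=f_k(\Gamma_k(y_k))$.
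> 3. Read the variable named by $j$ and the draws made *before* $y_h$. It holds a polynomial $G(s,u)$ of degree at most $D_{h+1}$ and of degree at most $d_h$ in $u$.
> 4. Accept if $G(i,0)=v_i$ for all $i\le h$ and $G(y_h)=v_{h+1}$.

Fig. 2. The Recursive Test

The variables read depend only on $j$ and the seed, as Definition 3.1 requires.

### D. Completeness and Size

The encoding $E(b)$ sets $f_0(x)=b(x)$ and
$$G_1(s,u)=\sum_{i>j}b_is^{i-j-1},\qquad f_k=\hat G_k,\qquad G_{k+1}=\hat G_k\circ\Gamma_k,\qquad G=G_{h+1}.$$
Each $G_k$ is linear in $b$ and has degree at most $D_k$. Apart from $b$, it depends only on $j$ and the draws before $y_{k-1}$. Also, $G_{h+1}$ has degree at most $d_h$ in $u$. So the encoding is well defined.

If $w$ is a prefix of $b$, then $G_1(y_0)=v_1$. If $G_k(z_i)=v_i$ for all $i\le k$, then
$$G_{k+1}(i,0)=\hat G_k(\phi_k(z_i))=v_i,\qquad G_{k+1}(y_k)=v_{k+1}.$$
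By induction the test accepts.

A seed has $14h+1$ field elements, so there are $N^{O(h)}$ seeds and variables. A run reads $h+1$ field elements and one polynomial with at most $(hd_h+1)(d_h+1)=O(h^2)$ coefficients. The size is therefore
$$\big(N^{O(h)}\big)^{h+1}\cdot N^{O(h^2)}=N^{O(h^2)}.$$

### E. Soundness

Set $\Delta_{h+1}=D_{h+1}$ and $\Delta_k=B_k^2\Delta_{k+1}$. By (2),
$$B_k^2\le4D_k^{2/3}\le24h\,N^{2\cdot3^{-k}}.$$
Hence $\Delta_k\le\Delta_1\le(24h)^hND_{h+1}\le N^2$.

Fix an assignment $A$. Treat Steps 3 and 4 as stage $h+1$, with points $(1,0),\dots,(h,0),y_h$. We attach to each stage $k$ a distribution $\rho_k$ on bivariate polynomials of degree at most $\Delta_k$.

- For $k=h+1$, it is the point mass on the stored polynomial $G$.
- For $k\le h$, it is the law of $F\circ\phi_k$, where $F$ is drawn from the distribution that Lemma 5.2 gives for $f_k$ and $\Delta_{k+1}$.

In both cases, $\rho_k$ is determined by $j$ and the draws before $y_{k-1}$.

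We claim that, given all draws up to and including $y_{k-1}$, the test accepts with probability at most
$$\Pr_{G'\sim\rho_k}\big[G'(z_i)=v_i\ \forall i\le k\big]+3(h+1-k)\eta.\tag{3}$$
For $k=h+1$ this is Step 4. Suppose (3) holds for stage $k+1$. Averaging it over $\Gamma_k$ and $y_k$ bounds the acceptance probability at stage $k$ by
$$\Pr\big[G'(i,0)=v_i\ \forall i\le k,\ \ G'(y_k)=f_k(\Gamma_k(y_k))\big]+3(h-k)\eta,$$
where $G'\sim\rho_{k+1}$. This law does not depend on $y_k$. Lemma 5.2, applied at the points $\phi_k(z_i)$, now gives (3) for stage $k$.

Take $k=1$ and average over $x$. Since $\rho_1$ does not depend on $x$, some fixed $G'$ in its support satisfies
$$\operatorname{acc}(w,A)\le\Pr_{x\ne0}\big[f_0(x)=P_w(x)\big]+3h\eta,\qquad P_w(X)=w(X)+X^jG'(X,0).$$
The polynomial $P_w$ has degree at most $N+N^2$, and its first $j$ coefficients are $w$.

Now take $N$ words, none a prefix of another. Their polynomials are distinct, so any two agree on a fraction $O(N^{-6})$ of the nonzero points. By inclusion–exclusion, their agreement fractions with $f_0$ sum to at most $1+O(N^{-4})$. The acceptance probabilities thus sum to at most $1+O(N^{-4})+3h/N\le2$.

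*Lemma 5.4:* For all large $N$, there is a prefix tester of length $N$ and size $N^{O((\ln\ln N)^2)}$.

For a small constant $\kappa_0>0$, take $N=\lfloor Q^{\kappa_0/(\ln\ln Q)^2}\rfloor$ in Lemma 5.4 and $m=\lfloor\kappa_0(\ln Q)^{1/4}\rfloor$ in Lemma 5.3. Both testers then have size at most $Q$. Both lengths grow faster than every power of $\log Q$, so the denominator in Lemma 4.1 affects only the constant in the exponent. This proves our main result.

***Theorem 5.5:*** There is an absolute constant $\gamma_0>0$ such that the following holds for all large $Q$. Consider one location of any capacity $C\ge Q$, a horizon divisible by $\operatorname{lcm}(1,\dots,Q)$, and requests that are single residue classes with period at most $Q$. Every $[c_1,c_2]$-competitive algorithm, even a randomized and fractional one, satisfies
$$c_2/c_1\ \ge\ Q^{\gamma_0/(\ln\ln Q)^2}.$$
If the periods are restricted to products of two distinct primes, it satisfies
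$$c_2/c_1\ \ge\ \exp\big(\gamma_0(\ln Q)^{1/4}\big).$$

Two special cases bear directly on [1].

- An algorithm that never exceeds capacity, such as the Feasible VM Allocator of [1], earns at most a fraction $Q^{-\gamma_0/(\ln\ln Q)^2}$ of the optimum on some input.
- An algorithm that keeps $c_1=(e-1)/e$ cannot have overload $\exp(O((\ln Q)^{1-\varepsilon}))$ for any fixed $\varepsilon>0$.

## VI. Periodic VM Allocation Algorithm

We return to the full model of Section II and assume $C_i\ge Q\ge2$ at every location. Put $Y=\sqrt Q$, or $Y=1$ if all periods are known to be prime. Requests are divided into blocks.

- Block $0$ holds the requests whose period has no prime factor above $Y$. Its modulus is $M_0=\prod_{p\le Y}p^{\lfloor\log_pQ\rfloor}\le Q^Y$.
- Every other period is $ps$, with a unique prime $p>Y$ and with $s\le Y$. Such a request belongs to block $p$, whose modulus is $M_p=p$.

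For a request $\ell$ in block $\beta$, let $g_\ell(a)$ be the fraction of the slots congruent to $a$ modulo $M_\beta$ that lie in $T(\ell)$. Write $\operatorname{avg}$ for an average over residues $a$. Then $\operatorname{avg}g_\ell=r(\ell)$. In block $0$, the function $g_\ell$ is the indicator of $T(\ell)$. In every block, each nonzero value of $g_\ell$ is at least $1/Y$, so
$$\mathbf 1[t\in T(\ell)]\le Y\,g_\ell(t\bmod M_\beta).\tag{4}$$

The allocator in Figure 3 uses exponential prices, as [1] does, but keeps them separately for each block. Each block is priced against a virtual capacity that follows its share of the location's revenue. Let $\Lambda=8\ln(Q+1)$.

> **Periodic VM Allocator**
>
> Initialize all $\delta_{i,\beta}(a)$, $R_i$ and $R_{i,\beta}$ to zero. For each request $\ell$, in block $\beta$:
>
> 1. Compute the cost $\operatorname{avg}(g_\ell\,\delta_{i,\beta})$ of each $i\in S(\ell)$.
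> 2. If every cost is at least $r(\ell)$, reject. Otherwise place $\ell$ at a cheapest location $i$, and add $r(\ell)$ to $R_i$.
> 3. If $\ell$ was placed at $i$ and is not among the first $C_i$ requests placed there, call it *priced* and do the following.
>    - 3a. Add $r(\ell)$ to $R_{i,\beta}$, and set $\kappa=\Lambda C_i\,(1/Q+R_{i,\beta}/R_i)$.
>    - 3b. For every $a$, multiply $1+\delta_{i,\beta}(a)$ by $1+g_\ell(a)/\kappa$.

Fig. 3. The Periodic VM Allocator

Note that $1\le\kappa\le2\Lambda C_i$. Let $\bar R_i$ be the final value of $R_i$.

### A. Revenue

A priced request costs less than $r(\ell)$, so it raises $\operatorname{avg}\delta_{i,\beta}$ by at most
$$\frac{2r(\ell)}{\kappa}\le\frac{2\bar R_i}{\Lambda C_i}\cdot\frac{r(\ell)}{\bar R_i/Q+R_{i,\beta}}.$$
Here $R_{i,\beta}$ already includes $r(\ell)$. The last fractions therefore sum to at most $\int_0^{\bar R_i}dz/(\bar R_i/Q+z)=\ln(Q+1)$. So the final prices satisfy
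$$\operatorname{avg}\delta_{i,\beta}\le\bar R_i/(4C_i).\tag{5}$$

Let $X^*_{i,\beta}$ be the sum of $g_\ell$ over the block-$\beta$ requests that an optimal offline allocation places at $i$. Feasibility gives $\max X^*_{i,0}\le C_i$.

For each prime $Y<p\le Q$, choose a residue $a_p$ that maximizes $X^*_{i,p}$. Draw a slot uniformly, subject to $t\equiv a_p\pmod p$ for all these primes. A block-$p$ request uses this slot with probability $g_\ell(a_p)$. The expected offline load is at most $C_i$, so $\sum_p\max X^*_{i,p}\le C_i$.

Prices never fall. A request rejected online thus has final cost at least $r(\ell)$ at every permitted location. By (5), the rejected requests that the offline allocation places at $i$ earn at most
$$\sum_\beta\operatorname{avg}\big(X^*_{i,\beta}\,\delta_{i,\beta}\big)\le2C_i\cdot\frac{\bar R_i}{4C_i}=\frac{\bar R_i}2 .$$
Summing over locations gives $Z^*\le\frac32Z_{ON}$.

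### B. Utilization

Fix a location $i$. The unpriced requests add at most $C_i$ to any slot. Let $X_\beta$ be the sum of $g_\ell$ over the priced requests of block $\beta$ at $i$. Let $\kappa_\beta$ be the largest $\kappa$ used for them, and ignore blocks that have none.

Since $1+z\ge2^z$ on $[0,1]$, we have $1+\delta_{i,\beta}(a)\ge2^{X_\beta(a)/\kappa_\beta}$. The price at $a$ rises only when $g_\ell(a)\ge1/Y$ and the cost is below 1. This requires $\delta_{i,\beta}(a)<YM_\beta$, and the update at most doubles $1+\delta_{i,\beta}(a)$. Hence
$$X_\beta(a)\le\kappa_\beta\log_2(4YM_\beta).\tag{6}$$
Block $0$ therefore adds $O(Y\log^2Q)\,C_i$ to any slot.

The priced revenue of a block is $\operatorname{avg}X_\beta$, and there are at most $Q$ blocks. So (6) also gives $\bar R_i\le Q^{O(1)}C_i$. Pricing begins only after $C_i$ requests have been placed, when $R_i\ge C_i/Q$.

Let $R_i(\ell)$ be the value of $R_i$ just after $\ell$ is placed. At any time, $R_{i,p}/R_i$ is at most the sum of $r(\ell)/R_i(\ell)$ over the priced requests of block $p$. Over all priced requests, these terms sum to at most $\ln(Q\bar R_i/C_i)=O(\log Q)$. Thus
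$$\sum_p\kappa_p\le\Lambda C_i\big(1+O(\log Q)\big)=O(\log^2Q)\,C_i .$$
By (4) and (6), the prime blocks add at most $Y\sum_p\kappa_p\log_2(4YQ)=O(Y\log^3Q)\,C_i$ to any slot. The two subsections together give the following.

***Theorem 6.1:*** In the model of Section II, with any number of locations and all $C_i\ge Q$, the Periodic VM Allocator is $[2/3,\ O(\sqrt Q\log^3Q)]$-competitive. If all periods are prime, the version with $Y=1$ is $[2/3,\ O(\log^3Q)]$-competitive.

The general version keeps $M_0$ prices per location in block $0$, so we do not claim that it runs in time polynomial in $Q$.

## VII. Related Work

Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [5]. Buchbinder and Naor [9] develop the primal-dual treatment that [1] follows, and prove logarithmic lower bounds for online packing. Tröbst and Udwani [19] find the leading constant for fractional bundles of bounded size. Ekbatani, Feng, Kash and Niazadeh [12] obtain sharp logarithmic bounds for jobs that occupy contiguous time. Repeating an instance on $Q$ slots turns the logarithmic lower bounds into $\Omega(\log Q)$ for periodic requests. We know of no larger published bound for small periodic requests.

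Offering two indistinguishable candidates in each round is a standard device, used for online independent sets [14] and hypergraph matching [19]. Bartal, Fiat and Leonardi [6] prove polynomial lower bounds for integral problems on graphs known in advance. Our task is to realize such an adversary with short periods, against fractional algorithms. Coding an assignment in the residues of a time slot is familiar from hardness proofs for periodic scheduling [7]. Treating the accepting views of a verifier as objects to be packed comes from Feige, Goldwasser, Lovász, Safra and Szegedy [13].

Low-error tests for polynomials originate with Raz and Safra [17] and Arora and Sudan [3]. The recursion in Section V follows [10], and Lemma 5.2 is an instance of the distributional soundness of [11]. The division in Step 1 of Figure 2 is the quotient technique used in [18]. Arnon, Chiesa and Yogev [2] obtain interactive oracle proofs with a similar doubly logarithmic number of rounds. We claim no new PCP parameters. Our contribution is the reduction from such tests to an unconditional online lower bound, together with testers that fit it.

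Giving a block more capacity as it earns more is in the spirit of Awerbuch, Azar, Fiat and Leighton [4]. For prime periods the peak load is a sum of maxima. Kesselheim, Molinaro, Patton and Singla [16] study online covering and load balancing under composed objectives of this kind.

## VIII. Conclusion

For small periodic requests over a full hyperperiod, the overload needed for a constant fraction of the revenue lies between $Q^{\Omega(1/(\ln\ln Q)^2)}$ and $O(\sqrt Q\log^3Q)$ in the model of Section II. The guarantee of [1] can thus be improved by nearly a square root, but not to a polylogarithm of the period.

We have not determined whether the true answer is a fixed power of $Q$. By Lemma 4.1, prefix testers of size $N^{O(1)}$ would show that it is, and an allocator with constant $c_1$ and overload $Q^{o(1)}$ would rule them out. Constructing such testers resembles the sliding scale conjecture for PCPs [8], although we prove no implication between the two.
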